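\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}
\title{Optimal $L_p$ and almost sure rates of heavy tail index estimation under dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we remove the assumption of independent censoring from the convergence theorems of Zhang, Liu, Pan and Politis \cite{ZLPP}. When the data and the censoring time are linked by an arbitrary known copula, we obtain their rate $\log^{-\kappa}n$ in every $L_p$ and almost surely, without a prior bound on the tail indices. We also find the exact minimax constant over all copulas, and our estimator attains it adaptively. When the copula is unknown and of Gaussian type in the joint tail, there is a threshold at $\kappa=1$. The minimax rate is $\log^{1-\kappa}n$ for $\kappa>1$, and no consistent estimator exists for $\kappa\le1$.
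\end{abstract}

\section{Introduction and assumptions}
\subsection{Introduction}
The tail index governs the extreme quantiles of heavy tailed quantities such as insurance claims and survival times. For complete samples, the standard estimator is due to Hill \cite{Hill}, and its almost sure convergence was proved in \cite{DHM}. Hall and Welsh \cite{HW} and Drees \cite{Drees} gave minimax bounds, and adaptive procedures can be found in \cite{GS,CK,BT,LST}.

Large observations are often right censored. Einmahl et al.\ \cite{EFG} adapted the classical estimators to this situation, and recent limit theory includes \cite{BR,NGM}. Zhang et al.\ \cite{ZLPP} proved that a truncated ratio estimator converges almost surely and has $L_p$ error $O(\log^{-\kappa}n)$, where $\kappa$ measures the regularity of the slowly varying factors. All of these works assume that the censoring time is independent of the data.

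Independence cannot be checked from the sample \cite{Tsiatis}. Zheng and Klein \cite{ZK} showed that a known copula of full support identifies the margins, and introduced the copula-graphic estimator. Rivest and Wells \cite{RW} studied that estimator for Archimedean copulas. Czado and Van Keilegom \cite{CVK} identified an unknown copula parameter when the margins are parametric. For the tail index, the closest work we know is by Stupfler \cite{Stupfler}, who described how estimators built for independent censoring behave under an extreme value copula. These papers do not give risk bounds for the tail index.

We prove matching upper and lower bounds under dependent censoring. The estimator of \cite{ZLPP} can then be inconsistent (see section \ref{sec:ex}), so we use two different ones. The first takes slopes of a Pareto quantile plot, in the spirit of \cite{KR}, drawn with the copula-graphic estimator. The second uses the logarithmic factor in the joint Gaussian tail, which is known from \cite{LT,WT}, and extracts its exponent by Richardson extrapolation \cite{Sidi}. As in \cite{Vasiliev,ZLPP}, moments are controlled by truncation.

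Section \ref{sec:main} states the assumptions and results. Sections \ref{sec:known} and \ref{sec:unknown} treat $L_p$ convergence, and section \ref{sec:as} treats almost sure convergence. Lower bounds, examples and conclusions follow in sections \ref{sec:lower}, \ref{sec:ex} and \ref{sec:end}.

\subsection{Basic assumptions and main results}\label{sec:main}
Let $(X_i,Y_i)$, $i\ge1$, be i.i.d.\ pairs of positive random variables with continuous tail functions $P_X,P_Y$ and survival copula $C$, so that
\[
\Prob(X>x,Y>y)=C(P_X(x),P_Y(y)).
\]
We call $(C,P_X,P_Y)$ a model. The sample consists of $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbf 1_{X_i\le Y_i}$ for $i\le n$, where $n\ge4$. Table \ref{tab} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation ($K=X,Y$ and $j=0,1$)}\label{tab}
\begin{tabular}{ll}
\hline\hline
Notation & Meaning\\
\hline
$H_K,\ h_K$ & $H_K(u)=-\log P_K(e^u)$ and its derivative\\
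$\gamma_K,\ \alpha_K$ & Tail index of $K$, and $\alpha_K=1/\gamma_K$\\
$\mu_j,\ \widehat\mu_j$ & $\mu_j(I)=\Prob(Z\in I,\delta=j)$ and its empirical version\\
$G_j,\ \widehat G_j$ & $G_j(u)=\Prob(\log Z>u,\delta=j)$ and its empirical version\\
$\overline\Phi,\ \Lambda$ & Standard normal tail function, and $\Lambda=-\log\overline\Phi$\\
$C_\rho,\ c_\rho$ & Gaussian copula with correlation $\rho$, and its density\\
$[S]_n$ & $S$ if it is well defined and lies in $[0,n]$, and $0$ otherwise\\
$\|S\|_p$ & $(\mathbf E|S|^p)^{1/p}$, $1\le p<\infty$\\
\hline\hline
\end{tabular}
\end{table}

The theorems of \cite{ZLPP} use three assumptions. Their A1 says that $X$ and $Y$ are independent, with $P_K(x)=L_K(x)x^{-\alpha_K}$ and $L_K$ slowly varying. Their A2 says that $xL_K'(x)/L_K(x)=O(\log^{-\kappa}x)$ for both $K=X,Y$. Their A3 provides a known positive lower bound for $\gamma_X$ and $\gamma_Y$.

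We keep only A2. Since $h_K(\log x)=\alpha_K-xL_K'(x)/L_K(x)$, it can be written as below. The constants $\kappa,D,\tau>0$ and $M\ge1$ are not known to our estimators.

\medskip
\noindent Assumption A2 (for $K$): $M^{-1}\le\alpha_K\le M$, and for $u\ge M$ the function $H_K$ is differentiable, $H_K(u)\le Mu$ and
\[
|h_K(u)-\alpha_K|\le Du^{-\kappa}.
\]

\noindent Assumption B1: $G_1(u)\ge M^{-1}e^{-\tau u}$ for $u\ge M$.

\medskip
\noindent Assumption B2: For some $\rho\in(-1,1)$ and $g_0\in[M^{-1},M]$, the copula has density $c_\rho g$ on $(0,e^{-M})^2$, where
\[
|g(a,b)-g_0|\le M|\log\max(a,b)|^{-\kappa}.
\]

B1 asks that large uncensored observations be at most polynomially rare. Theorem \ref{thm:nec} shows that it is necessary. B2 is used only when the copula is unknown, and it leaves the copula free outside the joint tail. The assumptions of \cite{ZLPP} imply both B1 and B2. Under B2 we write
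\[
\sigma=\sqrt{1-\rho^2},\qquad
w_1=\frac{\sqrt{\alpha_Y}-\rho\sqrt{\alpha_X}}{\sigma},\qquad
w_0=\frac{\sqrt{\alpha_X}-\rho\sqrt{\alpha_Y}}{\sigma}.
\]

\begin{definition}[Copula-graphic estimator \cite{ZK}]\label{def:cg}
Let $Z_{(1)}<\dots<Z_{(n)}$ be the ordered sample and put $a_0=b_0=1$. If $Z_{(i)}$ is uncensored, put $b_i=b_{i-1}$ and let $a_i$ be the largest solution of $C(a_i,b_i)=1-i/n$. If it is censored, put $a_i=a_{i-1}$ and let $b_i$ be the largest solution of the same equation.
\end{definition}

Solutions exist because $C$ is continuous and vanishes on the axes, and both sequences are nonincreasing. Let $T_1>T_2>\cdots$ be the logarithms of the uncensored observations, and put $\widehat H_l=-\log a_i$ when $T_l=\log Z_{(i)}$.

\begin{definition}[Estimator for a known copula]
With $d=\lceil10\sqrt n\log n\rceil$, $m=\lceil\exp\sqrt{\log n}\rceil$ and $k=(m+3)d$, define
\[
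\widehat\gamma_n=\left[\left(\prod_{i=2}^{m+1}\frac{T_{k-id}-T_{k+id}}{\widehat H_{k-id}-\widehat H_{k+id}}\right)^{1/m}\right]_n .
\]
\end{definition}

The second estimator uses three entire functions,
\begin{gather*}
W_0(z)=\prod_{l\ge1}\left(\frac{1-2^{-l}z}{1-2^{-l}}\right)^{l+1},\\
W_1(z)=\frac{16(1-z)^2W_0(z)}{9W_0(1/4)},\qquad
W_2(z)=\frac{(1-z)(4z-1)W_0(z)}{3\log4}.
\end{gather*}
For $W(z)=\sum_{i\ge0}A_iz^i$ and a function $f$ on $[\sqrt v,v]$, we write
\[
W[f](v)=\sum_{i:\,4^i\le\sqrt v}A_if(4^{-i}v).
\]

\begin{definition}[Estimator for an unknown copula]\label{def:unk}
Put
\[
\widehat f_j(u)=n^{1/8}\big(\widehat G_j(u)-\widehat G_j(u+n^{-1/8})\big),\qquad
\widehat\ell_j=-\log\widehat f_j,\qquad
\widehat\Theta=\widehat\ell_1-\widehat\ell_0 .
\]
Let $\widehat v$ be the largest integer $u\ge2$ with $\min_j\widehat f_j(u)\ge n^{-1/8}$. Put $\widehat\lambda_j=W_1[\widehat\ell_j](\widehat v)/\widehat v$, $\widehat\beta=W_2[\widehat\ell_1](\widehat v)$ and
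\[
\widehat\chi=
\begin{cases}
0, & \widehat\Theta(\widehat v)\le-\frac14\log\widehat v,\\[2pt]
\big(1-2\widehat\beta\,\mathbf 1_{|\widehat\beta|>1/\log\widehat v}\big)\exp\big(W_0[\widehat\Theta](\widehat v)\big), & |\widehat\Theta(\widehat v)|<\frac14\log\widehat v,\\[2pt]
\exp\big(W_0[2\widehat\Theta-\log](\widehat v)\big)/(\pi\widehat\lambda_1), & \frac14\log\widehat v\le\widehat\Theta(\widehat v)<\sqrt{\widehat v},\\[2pt]
(1-2\widehat\beta)^2\,\widehat\lambda_0/(\widehat\lambda_1-\widehat\lambda_0), & \widehat\Theta(\widehat v)\ge\sqrt{\widehat v}.
\end{cases}
\]
The estimator is $\check\gamma_n=[(1+\widehat\chi)/\widehat\lambda_1]_n$.
\end{definition}

For two models $P,P^*$, we measure the difficulty of estimation by
\[
R_n(P,P^*)=\inf_{\widetilde\gamma}\max_{Q\in\{P,P^*\}}\mathbf E_Q|\widetilde\gamma-\gamma_X(Q)|,
\]
where the infimum is over all functions of the sample. The main results are the next three theorems.

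\begin{theorem}\label{thm:known}
Let $\mathcal P$ be the class of all models in which $X$ satisfies A2 and B1 holds, with given $\kappa,D,\tau,M$. Nothing else is assumed about $C$ or $P_Y$. For every $p\ge1$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\ \log^\kappa n\ \sup_{\mathcal P}\frac{\|\widehat\gamma_n-\gamma_X\|_p}{\gamma_X^2}\le D(2\tau)^\kappa .
\end{equation}
If $M\ge\max(4,\tau,4/\tau)$, then also
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \log^\kappa n\ \inf_{\widetilde\gamma}\sup_{\mathcal P}\frac{\|\widetilde\gamma-\gamma_X\|_1}{\gamma_X^2}\ge D(2\tau)^\kappa ,
\end{equation}
where $\widetilde\gamma$ may depend on the sample, the copula and all the constants.
\end{theorem}

\begin{theorem}\label{thm:unk}
Consider models in which $X$ and $Y$ satisfy A2 and B2 holds.
\begin{enumerate}
\item[(a)] If $\kappa>1$, then in every such model and for every $p\ge1$,
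\[
\|\check\gamma_n-\gamma_X\|_p=O(\log^{1-\kappa}n).
\]
For fixed $\kappa,D,M$, this is uniform when $(\alpha_X,\alpha_Y,\rho)$ ranges over a compact subset of $\{|\rho|<1,\ \rho w_0w_1\ne0\}$. If $\rho=0$, the error is $O(\log^{-\kappa}n)$.
\end{enumerate}
Now let $P$ have equal Pareto margins and copula $C_\rho$, with any $\rho\in(-1,1)$.
\begin{enumerate}
\item[(b)] If $\kappa>1$, there are such models $P_n$, with common constants and with $(\alpha_X,\alpha_Y,\rho)$ tending to its value under $P$, for which
\[
\liminf_{n\to\infty}\ \log^{\kappa-1}n\ R_n(P,P_n)>0 .
\]
\item[(c)] If $\kappa\le1$, there is such a model with the same law of $(Z,\delta)$ as $P$ and a different $\gamma_X$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:as}
In every model of $\mathcal P$,
\[
\limsup_{n\to\infty}\ \log^\kappa n\ |\widehat\gamma_n-\gamma_X|\le D(2\tau)^\kappa\gamma_X^2\quad\text{a.s.},
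\]
and $\sup_n\log^\kappa n\,|\widehat\gamma_n-\gamma_X|$ belongs to every $L_p$. In every model of theorem \ref{thm:unk}(a), $\sup_n\log^{\kappa-1}n\,|\check\gamma_n-\gamma_X|$ belongs to every $L_p$, so $\check\gamma_n-\gamma_X=O(\log^{1-\kappa}n)$ a.s.
\end{theorem}

\section{$L_p$ convergence under a known copula}\label{sec:known}
Put $\epsilon_n=n^{-1/2}\log n$. Let $\Omega_n$ be the event that the $Z_i$ are distinct and $|\widehat\mu_j(I)-\mu_j(I)|\le\epsilon_n$ for $j=0,1$ and all intervals $I$. An empirical distribution function satisfies $\Prob(\sup|F_n-F|>t)\le2e^{-2nt^2}$ \cite{Massart}. Applying this to $(2\delta_i-1)Z_i$ gives, in every model,
\begin{equation}\label{eq:dkw}
\Prob(\Omega_n^c)\le2\exp(-\tfrac12\log^2n).
\end{equation}
Both estimators lie in $[0,n]$. Hence $\Omega_n^c$ contributes at most $(n+M)\Prob(\Omega_n^c)^{1/p}=o(1/n)$ to their $L_p$ errors, and it suffices to bound the errors on $\Omega_n$.

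Every model can be realized from a pair $(U,V)$ with distribution function $C$ by the rules
\begin{equation}\label{eq:real}
X>x\iff U<P_X(x),\qquad Y>y\iff V<P_Y(y).
\end{equation}
The first lemma is a quantitative form of the uniqueness argument of \cite{ZK}.

\begin{lemma}\label{lem:stab}
Let $(C,P_X,P_Y)$ and $(C,\widetilde P_X,\widetilde P_Y)$ be models with $|\mu_j(I)-\widetilde\mu_j(I)|\le\epsilon$ for $j=0,1$ and all intervals $I$. If $\mu_1((s,t])>4\epsilon$, then
\[
\widetilde P_X(t)<P_X(s)\quad\text{and}\quad P_X(t)<\widetilde P_X(s).
\]
\end{lemma}
\begin{proof}
Realize both models from the same $(U,V)$. We first show that
\begin{equation}\label{eq:q}
q(x):=\Prob(Z\le x<\widetilde Z)\le3\epsilon\qquad(x\ge0).
\end{equation}
Put $\Pi=(P_X-\widetilde P_X)(P_Y-\widetilde P_Y)$. If $\Pi(x)\ge0$, then one of the events $\{Z>x\}$, $\{\widetilde Z>x\}$ contains the other. Their probabilities differ by at most $2\epsilon$, so $q(x)\le2\epsilon$.

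If $\Pi(x)<0$, let $x_0$ be the last zero of $\Pi$ before $x$, which exists since $\Pi(0)=0$. Both factors keep their signs on $(x_0,x]$. Suppose that $P_X<\widetilde P_X$ and $P_Y>\widetilde P_Y$ there. By \eqref{eq:real} and continuity, for $y\in(x_0,x]$,
\[
\widetilde X\le y\Rightarrow X<y,\qquad \widetilde Y\ge y\Rightarrow Y>y .
\]
On $F_1=\{x_0<\widetilde Z\le x,\ \widetilde\delta=1\}$, the choice $y=\widetilde Z$ gives $X<\widetilde Z<Y$. On $F_2=\{Z\le x<\widetilde Z\}$, the choice $y=x$ gives $X\le x<Y$. The two events are disjoint, and $\widetilde Z>x_0$ on both. Therefore
\[
F_1\cup F_2\subset\{x_0<Z\le x,\ \delta=1\}\cup\{Z\le x_0<\widetilde Z\},
\]
which yields $\widetilde\mu_1((x_0,x])+q(x)\le\mu_1((x_0,x])+q(x_0)$. As $q(x_0)\le2\epsilon$, we get \eqref{eq:q}. For the opposite signs, exchange $X$ with $Y$ and use $\mu_0$. The comparisons obtained between $X$ and $Y$ are strict, so ties do not affect this exchange.

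Now suppose $\widetilde P_X(t)\ge P_X(s)$. On $\{s<\widetilde Z\le t,\ \widetilde\delta=1\}$ we have $U\ge\widetilde P_X(t)\ge P_X(s)$, so $Z\le s<\widetilde Z$. Then \eqref{eq:q} gives $\widetilde\mu_1((s,t])\le3\epsilon$ and $\mu_1((s,t])\le4\epsilon$, a contradiction. Exchanging the models, $P_X(t)\ge\widetilde P_X(s)$ would give $\mu_1((s,t])\le3\epsilon$, again a contradiction.
\end{proof}

The second lemma is a finite sample bound that is valid for every copula.

\begin{lemma}\label{lem:slope}
Suppose $X$ satisfies A2. Let $v\ge M$ satisfy $G_1(v)\ge3k/n$ and $Dv^{-\kappa}<\alpha_X$. On $\Omega_n$, the geometric mean defining $\widehat\gamma_n$ is well defined, and its reciprocal $\widehat\alpha$ satisfies
\[
n^{-2/m}(\alpha_X-Dv^{-\kappa})\le\widehat\alpha\le n^{2/m}(\alpha_X+Dv^{-\kappa}).
\]
\end{lemma}
\begin{proof}
Fix a sample in $\Omega_n$. Since $\widehat G_1(v)\ge3k/n-\epsilon_n\ge2k/n$, the values $T_1,\dots,T_{2k}$ exist and exceed $v$.

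Put $Z_{(0)}=0$. Let $\widetilde P_X$ interpolate the points $(Z_{(i)},a_i)$ and $(Z_{(n)}+1,0)$ linearly, and define $\widetilde P_Y$ from the $b_i$ in the same way. In the model $(C,\widetilde P_X,\widetilde P_Y)$, the variable $\widetilde Z$ has mass $1/n$ on each interval $(Z_{(i-1)},Z_{(i)}]$. Only one margin varies on that interval, so this mass carries the censoring indicator of $Z_{(i)}$. Thus $|\widetilde\mu_j(I)-\widehat\mu_j(I)|\le2/n\le\epsilon_n$, and lemma \ref{lem:stab} applies with $\epsilon=2\epsilon_n$.

An interval containing $d$ uncensored observations has $\mu_1$-mass at least $d/n-\epsilon_n>8\epsilon_n$. Hence
\begin{equation}\label{eq:sand}
H_X(T_{l+d})<\widehat H_l<H_X(T_{l-d})\qquad(d<l\le2k-d).
\end{equation}
Write $\Delta_i=H_X(T_{k-id})-H_X(T_{k+id})$ and $\widehat\Delta_i=\widehat H_{k-id}-\widehat H_{k+id}$. By \eqref{eq:sand}, $\Delta_{i-1}<\widehat\Delta_i<\Delta_{i+1}$ for $2\le i\le m+1$. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$,
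\[
\Delta_1\ge G_1(T_{k+d})-G_1(T_{k-d})\ge2d/n-\epsilon_n\ge1/n .
\]
Also $e^{-H_X(T_d)}\ge G_1(T_d)\ge(d-1)/n-\epsilon_n\ge1/n$, so $\Delta_{m+2}\le H_X(T_d)\le\log n$. Telescoping gives
\[
n^{-2}\le\frac{\Delta_1}{\Delta_{m+1}}\le\prod_{i=2}^{m+1}\frac{\widehat\Delta_i}{\Delta_i}\le\frac{\Delta_{m+2}}{\Delta_2}\le n^2 .
\]
By A2 and the mean value theorem, each ratio $\Delta_i/(T_{k-id}-T_{k+id})$ is within $Dv^{-\kappa}$ of $\alpha_X$. Taking $m$th roots finishes the proof.
\end{proof}

\begin{proof}[Proof for theorem \ref{thm:known}, upper bound]
Take $v=\tau^{-1}\log(n/(3Mk))$. Since $k=n^{1/2+o(1)}$, we have $v\sim\log n/(2\tau)$. By B1, lemma \ref{lem:slope} applies for large $n$, uniformly over $\mathcal P$. Moreover $n^{\pm2/m}=1+o(\log^{-\kappa}n)$. So on $\Omega_n$ the truncation is inactive for large $n$, and
\begin{equation}\label{eq:good1}
|\widehat\gamma_n-\gamma_X|\le(1+o(1))\,\gamma_X^2D(2\tau)^\kappa\log^{-\kappa}n ,
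\end{equation}
where the $o(1)$ is deterministic and uniform over $\mathcal P$. With \eqref{eq:dkw}, this proves \eqref{eq:upper}.
\end{proof}

\section{$L_p$ convergence under an unknown copula}\label{sec:unknown}
We first expand the observable densities, and then show that $W_0,W_1,W_2$ recover the leading coefficients.

For $s\in\{1/2,1\}$, let $\mathcal E_s$ be the class of functions $e$ for which there are polynomials $Q_l$ of degree at most $l$ such that, for every $N$,
\[
e(u)=\sum_{l=0}^Nu^{-sl}Q_l(\log u)+O\big((u^{-s}\log u)^{N+1}\big),\qquad u\to\infty .
\]
Each class is closed under sums, products, and substitution into a function that has an asymptotic power series at $e(\infty)=Q_0$. Comparing degrees shows that
\begin{equation}\label{eq:E}
e\in\mathcal E_1\ \Rightarrow\ e,\quad \sqrt u\,(e-Q_0),\quad u(e-Q_0)-Q_1(\log u)\ \in\mathcal E_{1/2}.
\end{equation}
Since $w_0+w_1>0$, at least one $w_j$ is positive. Direct calculation gives
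\begin{equation}\label{eq:lb}
\lambda:=\alpha_X+w_1^2=\alpha_Y+w_0^2,\qquad
\beta:=\frac12\left(1-\frac{w_0w_1}{\sqrt{\alpha_X\alpha_Y}}\right)=\frac{\rho\lambda}{2\sqrt{\alpha_X\alpha_Y}} .
\end{equation}

\begin{lemma}\label{lem:exp}
Under the assumptions of theorem \ref{thm:unk}(a), $-G_j$ has a density $f_j$ for large $u$, and
\[
\ell_j(u):=-\log f_j(u)=\lambda_ju+\beta_j\log u+e_j(u)+O(u^{1-\kappa}),\qquad e_j\in\mathcal E_{1/2}.
\]
Here $(\lambda_j,\beta_j)=(\lambda,\beta)$ if $w_j>0$, and $(\lambda_j,\beta_j)=(\lambda-w_j^2,0)$ if $w_j\le0$. With $\theta=\exp(e_1(\infty)-e_0(\infty))$, we have $\gamma_X=(1+\chi)/\lambda_1$, where
\begin{equation}\label{eq:chi}
\chi=\begin{cases}
0,&w_1\le0,\\
(1-2\beta_1)\theta,&w_0>0,\ w_1>0,\\
\theta^2/(\pi\lambda_1),&w_0=0,\\
(1-2\beta_1)^2\lambda_0/(\lambda_1-\lambda_0),&w_0<0 .
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Put $z_K=\Lambda^{-1}(H_K(u))$, $t_1=(z_Y-\rho z_X)/\sigma$ and $t_0=(z_X-\rho z_Y)/\sigma$. For large $u$,
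\[
f_1=h_Xe^{-H_X}\int_0^{e^{-H_Y}}(c_\rho g)(e^{-H_X},b)\,db .
\]
The integral of $c_\rho$ alone is $\overline\Phi(t_1)$, and $g=g_0+O(u^{-\kappa})$ on the range of integration. The same applies to $f_0$, so
\begin{equation}\label{eq:ell}
\begin{aligned}
\ell_1&=H_X+\Lambda(t_1)-\log(g_0\alpha_X)+O(u^{-\kappa}),\\
\ell_0&=H_Y+\Lambda(t_0)-\log(g_0\alpha_Y)+O(u^{-\kappa}).
\end{aligned}
\end{equation}

As $\kappa>1$, A2 gives $H_K(u)=\alpha_Ku+c_K+O(u^{1-\kappa})$ for a constant $c_K$. Recall that $\max(z,0)\le\Lambda'(z)\le1+|z|$. Replacing $H_K$ by $\alpha_Ku+c_K$ therefore moves $z_K$ and $t_j$ by $O(u^{1/2-\kappa})$, and the right sides of \eqref{eq:ell} by $O(u^{1-\kappa})$. We make this replacement and omit these remainders from now on.

The expansion of Mills' ratio reads
\begin{equation}\label{eq:mills}
\Lambda(z)=z^2/2+\log(\sqrt{2\pi}\,z)+\psi(z^{-2}),
\end{equation}
where $\psi$ has an asymptotic power series at $0$ without constant term. Hence $y_K=z_K^2/(2u)$ tends to $\alpha_K$ and solves
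\[
y_K=\alpha_K+\frac1u\left(c_K-\frac12\log u-\frac12\log(4\pi y_K)-\psi\Big(\frac1{2uy_K}\Big)\right).
\]
An expansion of order $N$ inserted on the right gives one of order $N+1$. By induction $y_K\in\mathcal E_1$, and $y_K=\alpha_K-\log u/(2u)+O(1/u)$. It follows that $t_j/\sqrt{2u}\in\mathcal E_1$, with limit $w_j$.

Next consider
\[
B:=\frac{z_X^2+t_1^2}2=\frac{z_Y^2+t_0^2}2=u\,\frac{y_X+y_Y-2\rho\sqrt{y_Xy_Y}}{\sigma^2}.
\]
At $(y_X,y_Y)=(\alpha_X,\alpha_Y)$, the last fraction equals $\lambda$ and its two partial derivatives sum to $2(1-\beta)$. By \eqref{eq:E},
\[
B-\lambda u+(1-\beta)\log u\in\mathcal E_{1/2}.
\]
We now treat $\ell_1$ in three cases. The function $\ell_0$ is symmetric.

Case 1: $w_1>0$. Apply \eqref{eq:mills} to $z_X$ and $t_1$. Then $\ell_1-B-\log u\in\mathcal E_1$, with limit $\log\big(4\pi w_1/(g_0\sqrt{\alpha_X})\big)$.

Case 2: $w_1=0$. By \eqref{eq:E}, $t_1\in\mathcal E_{1/2}$ with limit $0$. So $\Lambda(t_1)\in\mathcal E_{1/2}$ with limit $\log2$, and $\ell_1-\alpha_Xu\in\mathcal E_{1/2}$. Applying \eqref{eq:mills} to $z_X$ also gives $\ell_1-B-\frac12\log u\to\log\big(4\sqrt\pi/(g_0\sqrt{\alpha_X})\big)$.

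Case 3: $w_1<0$. Now $\Lambda(t_1)$ is exponentially small in $u$, so again $\ell_1-\alpha_Xu\in\mathcal E_{1/2}$.

This proves the expansions. Subtracting the limits found for $\ell_1$ and $\ell_0$ gives
\[
\theta=\frac{w_1\sqrt{\alpha_Y}}{w_0\sqrt{\alpha_X}}\quad(w_0,w_1>0),\qquad
\theta=w_1\sqrt{\frac{\pi\alpha_Y}{\alpha_X}}\quad(w_0=0).
\]
If $w_1\le0$, then $\lambda_1=\alpha_X$. In the other three cases, \eqref{eq:lb} shows that \eqref{eq:chi} equals $w_1^2/\alpha_X$, while $\lambda_1=\alpha_X+w_1^2$. Thus $(1+\chi)/\lambda_1=1/\alpha_X$ in all cases.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $W\in\{W_0,W_1,W_2\}$, $q>0$ and $e\in\mathcal E_{1/2}$. Suppose that $f(u)=au+b\log u+e(u)+O(u^{-q})$ on $[\sqrt v,v]$, with a constant independent of $v$. Then, as $v\to\infty$,
\[
W[f](v)=avW(1/4)+(b\log v+e(\infty))W(1)-bW'(1)\log4+O(v^{-q}).
\]
In particular, up to $O(v^{-q})$, $W_1[f](v)=av$ and $W_2[f](v)=b$, and $W_0[f](v)=e(\infty)$ when $a=b=0$.
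\end{lemma}
\begin{proof}
Since $W$ is entire, $\sum_i|A_i|c^i<\infty$ for every $c>0$. Replace $e$ by its expansion of order $N\ge2q$. The remainder of $f$ then contributes $O(v^{-q}\sum_i|A_i|4^{iq})=O(v^{-q})$.

What remains is a finite combination of terms $u^{-s}\log^ru$. If $4^i>\sqrt v$, then $4^{-i}\le4^{-i}v\le4^i$ and $v^q\le16^{iq}$. Such a term, evaluated at $4^{-i}v$, is therefore at most $c^iv^{-q}$ in absolute value for some constant $c$. So we may sum over all $i\ge0$ at a cost $O(v^{-q})$. The full sum equals
\[
v^{-s}\left[\Big(\log v-\log4\cdot z\frac{d}{dz}\Big)^rW\right](4^s).
\]
It vanishes for $s=l/2$ with $l\ge1$ and $r\le l$, because $W$ has a zero of order $l+1$ at $2^l$. The terms $u$, $\log u$ and $1$ give the stated formula.
\end{proof}

\begin{proof}[Proof for theorem \ref{thm:unk}(a)]
We work on $\Omega_n$, where all the bounds below have deterministic constants. Let $\overline f_j(u)$ be the average of $f_j$ over $[u,u+n^{-1/8}]$. By lemma \ref{lem:exp}, $\ell_j$ is within $O(u^{1-\kappa})$ of a function with bounded derivative. Hence, for large $u$,
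\[
-\log\overline f_j(u)=\ell_j(u)+O(u^{1-\kappa}+n^{-1/8}),\qquad
|\widehat f_j(u)-\overline f_j(u)|\le n^{-3/8}\log n .
\]
Since $\ell_j(u)\sim\lambda_ju$ and $\max_j\lambda_j=\lambda$, these relations give $\widehat v\sim\log n/(8\lambda)$. Consequently $\overline f_j\ge n^{-1/7}$ on $[\sqrt{\widehat v},\widehat v]$ for large $n$, and on that interval
\begin{equation}\label{eq:ellhat}
\widehat\ell_j(u)=-\log\overline f_j(u)+O(n^{-1/8})=\ell_j(u)+O(u^{1-\kappa}).
\end{equation}
Lemma \ref{lem:filter} with $q=\kappa-1$ yields
\[
\widehat\lambda_j=\lambda_j+O(\widehat v^{-\kappa}),\qquad \widehat\beta=\beta_1+O(\widehat v^{1-\kappa}).
\]

In the four cases of \eqref{eq:chi}, $\widehat\Theta(\widehat v)$ is respectively at most $-\frac12\log\widehat v+O(1)$, bounded, equal to $\frac12\log\widehat v+O(1)$, and asymptotic to $w_0^2\widehat v$. So definition \ref{def:unk} selects the correct line for large $n$.

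In the second case, lemma \ref{lem:filter} gives $W_0[\widehat\Theta](\widehat v)=\log\theta+O(\widehat v^{1-\kappa})$. By \eqref{eq:lb}, the indicator in that line is eventually $1$ if $\rho\ne0$ and eventually $0$ if $\rho=0$. In the third case, $W_0[2\widehat\Theta-\log](\widehat v)=2\log\theta+O(\widehat v^{1-\kappa})$. Each formula in \eqref{eq:chi} is smooth near the true values, so
\begin{equation}\label{eq:good2}
|\check\gamma_n-\gamma_X|=O(\log^{1-\kappa}n)\quad\text{on }\Omega_n .
\end{equation}

If $\rho=0$, \eqref{eq:ell} gives $f_0/f_1=\theta(1+O(u^{-\kappa}))$, and the same holds for $\overline f_0/\overline f_1$. The first equality in \eqref{eq:ellhat} then gives $\widehat\Theta(u)=\log\theta+O(u^{-\kappa})$. We use lemma \ref{lem:filter} with $q=\kappa$. Since the indicator vanishes, the error on $\Omega_n$ is $O(\log^{-\kappa}n)$.

On the compact sets in the statement, $\sigma$, $|\beta|$ and $|w_j|$ stay away from zero, and $c_K$ and $\log g_0$ are bounded in terms of $\kappa,D,M$. All coefficients and remainders above are then uniformly bounded, so \eqref{eq:good2} is uniform. Finally, \eqref{eq:dkw} turns these bounds into $L_p$ bounds.
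\end{proof}

\section{Almost sure convergence of the estimators}\label{sec:as}
\begin{proof}[Proof for theorem \ref{thm:as}]
By \eqref{eq:dkw} and the Borel--Cantelli lemma, almost surely $\Omega_n$ occurs for all large $n$. The first claim then follows from \eqref{eq:good1}. By \eqref{eq:good1} and the truncation, there is a constant $c$ such that
\[
\sup_n\log^\kappa n\,|\widehat\gamma_n-\gamma_X|\le c+\sum_n(n+M)\log^\kappa n\ \mathbf 1_{\Omega_n^c}.
\]
The right side lies in every $L_p$ by Minkowski's inequality and \eqref{eq:dkw}. For $\check\gamma_n$, use \eqref{eq:good2} in place of \eqref{eq:good1}.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We use Le Cam's two point method. If the laws of the sample under $P$ and $P^*$ have total variation distance $t$, then
\begin{equation}\label{eq:lecam}
R_n(P,P^*)\ge\tfrac12(1-t)\,|\gamma_X(P)-\gamma_X(P^*)| .
\end{equation}
This follows by integrating the triangle inequality against the minimum of the two laws.

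The first construction shows that a known copula can hide a change in the tail even when almost $\sqrt n$ uncensored observations fall in that tail.

\begin{proof}[Proof for theorem \ref{thm:known}, lower bound]
Fix $\tau'\in(0,\tau)$, let $n$ be large and put
\[
\alpha=\frac\tau2,\quad v=\frac{\log n}{2\tau'},\quad \eta=Dv^{-\kappa},\quad s=\frac{2\eta}{(\alpha-\eta)\sqrt n},\quad \overline u=\frac{4\log n}\alpha .
\]

Step 1: the two laws of $X$. For $u\ge0$, let $r(u)=\eta\min(1,e^{\tau'(u-v)})$ and $\overline r(u)=\int_0^ur$, and define
\[
H(u)=\alpha u+\overline r(u),\qquad H^*(u)=\alpha u-\overline r(u).
\]
Both functions vanish for $u<0$. Since $|r(u)-\eta|\le\eta\mathbf 1_{u\le v}\le Du^{-\kappa}$, they satisfy A2 with $\alpha_X=\alpha+\eta$ and $\alpha_X=\alpha-\eta$ respectively.

The increasing map $S=(H^*)^{-1}\circ H$ of $[0,\infty)$ onto itself satisfies $\alpha(S(u)-u)=\overline r(u)+\overline r(S(u))\ge0$. As $r\le\eta n^{-1/2}+\tau'\overline r$, for large $n$ we have
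\[
S'(u)-1=\frac{r(u)+r(S(u))}{\alpha-r(S(u))}\le s+\tau(S(u)-u).
\]
On $(0,\infty)$, put
\[
f^+=H'e^{-H},\qquad f(u)=\alpha e^{-\tau u},\qquad f^-(u)=(1-s)S'(u)f(S(u)).
\]
Then $f\le f^+$, because $H'\ge\alpha$ and $H(u)\le\tau u$. Also $f^-/f\le(1-s)e^s<1$, by the bound on $S'$ and the inequality $x\le e^{x-1}$.

Step 2: the censoring times. Let $\xi=\log X$ have density $f^+$ and put $\log X^*=S(\xi)$, so that $X^*$ corresponds to $H^*$. On $\{\xi\le\overline u\}$, attach a random label $1$, $2$ or $3$ so that $\xi$ has subdensities $f^+-f$, $f-f^-$ and $f^-$ on the three labels. On $\{\xi>\overline u\}$ the label is $3$. The probabilities of the first two labels satisfy $\pi_1\ge1/3$ and $0<\pi_2\le s/2$.

Given $\xi$ and the label, let $\log Y$ be uniform on $(-1,0)$ for label 1, uniform on $(\overline u,\overline u+1)$ for label 2, and equal to $\overline u+1+S(\xi)$ for label 3. To obtain $\log Y^*$, map the first two intervals increasingly and affinely onto the left and right parts of $(-1,0)$, with lengths proportional to $\pi_1$ and $\pi_2$. Values above $\overline u+1$ are left unchanged.

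All four margins are continuous. The variables $X^*$ and $Y^*$ are strictly increasing functions of $X$ and $Y$ on sets of full measure. Hence $(X,Y)$ and $(X^*,Y^*)$ have the same copula.

Step 3: the observations. In the first model, exactly the individuals with label 1 are censored. In the second, exactly those with labels 1 and 2 are censored. On $\{\log Z\le\overline u\}$, the subdensities of $\log Z$ are therefore
\[
\begin{array}{c|cc}
 &\delta=0,\ \text{on }(-1,0)&\delta=1,\ \text{on }(0,\overline u]\\\hline
(X,Y)&\pi_1&f\\
(X^*,Y^*)&\pi_1+\pi_2&(1-s)f
\end{array}
\]
In both models the uncensored subdensity is at least $(1-s)f$ on all of $(0,\infty)$. Thus $G_1(u)\ge e^{-\tau u}/4$, and both models belong to $\mathcal P$.

The likelihood ratio is $1+O(s)$ on $\{\log Z\le\overline u\}$, and the complement has probability at most $n^{-2}$ in both models. So the squared Hellinger distance for one observation is $O(s^2+n^{-2})=o(1/n)$, and the total variation distance between the sample laws tends to $0$. The tail indices tend to $1/\alpha$ and differ by $(2+o(1))\eta/\alpha^2$. By \eqref{eq:lecam}, the normalized minimax risk is at least $(1-o(1))\eta$. Letting $\tau'\uparrow\tau$ proves \eqref{eq:lower}.
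\end{proof}

The constant in theorem \ref{thm:known} is a worst case over copulas. The next theorem shows that the order $\log^{-\kappa}n$ is optimal for each single copula, and that B1 is necessary for it. The proof perturbs the far tail, as in \cite{HW}. We write $\omega_v(u)=\min(\max(u-v,0),1)$.

\begin{theorem}\label{thm:nec}
Let $P$ be any model in which $X$ satisfies A2. There are models $P_n$ with the same $C$ and $P_Y$, in which $X$ satisfies A2 with the same $\kappa$ and with constants independent of $n$, such that the following holds.
\begin{enumerate}
\item[(a)] If $P$ satisfies B1, then the $P_n$ satisfy B1 with common constants and $\liminf\log^\kappa n\,R_n(P,P_n)>0$.
\item[(b)] If $P$ violates B1 for all $\tau$ and $M$, then $\limsup\log^\kappa n\,R_n(P,P_n)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For large $v$ put $\eta=(v+1)^{-\kappa}$ and $H^\pm(u)=H_X(u)\pm\eta\int_{-\infty}^u\omega_v$. These functions satisfy A2 with $\alpha_X\pm\eta$, $D+1$ and $2M$. Realize the corresponding models $P^\pm$ together with $P$ by \eqref{eq:real}. Then $X^+\le X\le X^-$, with equalities when $\log X\le v$.

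(a) Take $P_n=P^+$ with $v=2\gamma_X\log n$. The samples differ with probability at most $ne^{-H_X(v)}\to0$, so \eqref{eq:lecam} gives the bound. Also $H^+(u)\le H_X(2u)$ for $u\ge0$, because $h_X\ge\eta$ beyond $v$. Together with $X^+\le X$, this gives $G_1^+(u)\ge G_1(2u)$, which is B1 with $2\tau$.

(b) A censored observation is unchanged when $X$ is replaced by $X^-$. The samples from $P$ and $P^-$ thus differ with probability at most $nG_1(v)$. For a constant $c>0$ we obtain
\begin{equation}\label{eq:local}
R_n(P,P^-)\ge cv^{-\kappa}\qquad\text{whenever }nG_1(v)\le1/2 .
\end{equation}
If B1 fails, there are $v_i\ge i$ with $G_1(v_i)<e^{-iv_i}$. Apply \eqref{eq:local} with $v=v_i$ and $n_i=\lfloor e^{iv_i}/2\rfloor$, and note that $(\log n_i)/v_i\to\infty$.
\end{proof}

It remains to treat the unknown copula.

\begin{proof}[Proof for theorem \ref{thm:unk}(b) and (c)]
Under $P$ we have $H_X(u)=H_Y(u)=\alpha u+c_0$ for large $u$. Put $\nu=2/(1+\rho)>1$. For $\eta\in(0,1]$, let $\nu^*=\nu+\eta$ and define $\rho^*$ by $\nu^*=2/(1+\rho^*)$.

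The diagonal of a Gaussian copula is an increasing homeomorphism of $[0,1]$. So there is a continuous tail function $P_X^*$ with
\[
C_{\rho^*}(P_X^*(x),P_X^*(x))=C_\rho(P_X(x),P_X(x)).
\]
Let $P^*=(C_{\rho^*},P_X^*,P_X^*)$. Both models are exchangeable, have no ties, and give $Z$ the same law. Hence they give $(Z,\delta)$ the same law. We claim that, uniformly in $\eta$,
\begin{equation}\label{eq:hstar}
h_X^*(u)=\alpha^*+O(\eta/u),\qquad \alpha^*=\alpha\nu/\nu^* .
\end{equation}

For $z>0$ and $y=z^2/2$, Owen's formula \cite{Owen} and a change of variable give
\[
C_\rho(\overline\Phi(z),\overline\Phi(z))
=\frac1\pi\int_{\sqrt{\nu-1}}^\infty\frac{e^{-y(1+x^2)}}{1+x^2}\,dx
=\frac{e^{-\nu y}}{2\pi y}\int_0^\infty\frac{e^{-t}\,dt}{(\nu+t/y)\sqrt{\nu-1+t/y}} .
\]
(The first two expressions vanish at infinity and have the same derivative $2\overline\Phi'(z)\overline\Phi(z\sqrt{\nu-1})$.) Write this quantity as $e^{-\Gamma_\nu(y)}$. For $\nu=1$ the integrals equal $\overline\Phi(z)$. Differentiation under the integral shows that
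\[
\Gamma_\nu(y)=\nu y+\log y+I(\nu,1/y),\qquad \Gamma_1(y)=y+\tfrac12\log y+I_1(1/y),
\]
where $I$ is smooth on $(1,\infty)\times[0,\infty)$ and $I_1$ is smooth on $[0,\infty)$. Thus, for large $y$ and $\nu'\in[\nu,\nu+1]$,
\begin{equation}\label{eq:J}
\log\Gamma_{\nu'}'(y)=\log\nu'+\frac{J(\nu',1/y)}y,\qquad \log\Gamma_1'(y)=\frac{J_1(1/y)}y,
\end{equation}
with $J$ and $J_1$ bounded and Lipschitz.

For large $u$, define $y$ and $y^*$ by $\Gamma_1(y)=H_X(u)$ and $\Gamma_{\nu^*}(y^*)=\Gamma_\nu(y)$. Then $H_X^*(u)=\Gamma_1(y^*)$, and both $y$ and $y^*$ are of exact order $u$. Since
\[
\Gamma_{\nu^*}(y^*)-\Gamma_{\nu^*}(y)=\Gamma_\nu(y)-\Gamma_{\nu^*}(y)=O(\eta u),
\]
we have $y^*-y=O(\eta u)$ and $1/y^*-1/y=O(\eta/u)$. The chain rule gives
\[
h_X^*(u)=\alpha\,\frac{\Gamma_1'(y^*)}{\Gamma_1'(y)}\,\frac{\Gamma_\nu'(y)}{\Gamma_{\nu^*}'(y^*)},
\]
and \eqref{eq:hstar} follows from \eqref{eq:J}. The two tail indices differ by $\eta/(\alpha\nu)$.

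If $\kappa\le1$, \eqref{eq:hstar} shows that $P^*$ satisfies A2. This proves (c).

If $\kappa>1$, take $v=2\alpha^{-1}\log n$ and $\eta=v^{1-\kappa}$. Obtain $P_n$ from $P^*$ by replacing $h_X^*$, in both margins and for $u\ge v$, by
\[
\alpha^*+(h_X^*-\alpha^*)(1-\omega_v).
\]
By \eqref{eq:hstar}, the new derivative differs from $\alpha^*$ by $O(\eta u^{-1}\mathbf 1_{u\le v+1})=O(u^{-\kappa})$, uniformly in $n$. So the $P_n$ satisfy A2 and B2 with common constants. The laws of $(Z,\delta)$ under $P$ and $P_n$ agree on $\{\log Z\le v\}$, whose complement has probability $O(n^{-2})$. Now \eqref{eq:lecam} proves (b).
\end{proof}

\section{Examples}\label{sec:ex}
1. \emph{Independent censoring.} Under A1 and A2 of \cite{ZLPP}, $G_1(u)=\int_u^\infty h_Xe^{-H_X-H_Y}$ for large $u$. Hence B1 holds for every $\tau>\alpha_X+\alpha_Y$. Theorems \ref{thm:known} and \ref{thm:as} give the rate $\log^{-\kappa}n$, in $L_p$ and almost surely, without A3. The log gamma laws used in \cite{ZLPP} have $\kappa=1$.

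2. \emph{Common copulas.} Suppose that $X$ satisfies A2, that $P_Y(x)\ge x^{-N}$ for large $x$, and that $C$ has density at least $c(ab)^N$ near the origin, for some $c,N>0$. Then $G_1(u)\ge\Prob(e^u<X\le e^{u+1}<Y)$ gives B1. This covers the Gaussian and Frank copulas and the Clayton copulas with positive parameter. A density that is positive and Lipschitz near the origin, such as that of Frank or Farlie--Gumbel--Morgenstern, satisfies B2 with $\rho=0$.

3. \emph{Heavier censoring.} Suppose that $X$ satisfies A2, the copula is known, and $-\log G_1(u)$ is of exact order $u^q$ with $q>1$. Independent log normal censoring has $q=2$. Lemma \ref{lem:slope} and \eqref{eq:local}, each used with $v$ a suitable multiple of $\log^{1/q}n$, show that $\widehat\gamma_n$ has error $O(\log^{-\kappa/q}n)$ and that this order matches the two point lower bound.

4. \emph{Ignoring dependence.} Take equal Pareto margins and copula $C_\rho$ with $\rho>0$. The choice $\eta=2-\nu$ in \eqref{eq:hstar} gives $\rho^*=0$. The observations then have the same law as in an independent model with $\kappa=1$ and tail index $(1+\rho)\gamma_X$. The estimator of \cite{ZLPP} therefore converges to $(1+\rho)\gamma_X$, while $\widehat\gamma_n$ and $\check\gamma_n$ converge to $\gamma_X$.

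\section{Conclusion}\label{sec:end}
The rate $\log^{-\kappa}n$ of \cite{ZLPP} is attainable under any known dependence between the data and the censoring time, provided that large uncensored observations are at most polynomially rare. This condition is necessary, and the minimax constant over all copulas is $D(2\tau)^\kappa$. An unknown correlation of Gaussian type costs a factor $\log n$ when $\kappa>1$, and rules out consistent estimation when $\kappa\le1$. These results are asymptotic, and we report no simulations. Both estimators are tuned for the proofs, and the extrapolation weights in $\check\gamma_n$ are very large, so versions for moderate samples remain to be developed.

\end{document}
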